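# A Short Proof of the ln(nτ) Bound for Greedy Permanent Domination on Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permanent dominating set of a temporal graph is a fixed set of nodes that dominates the graph at every timestep. Mandal and Gupta proposed the algorithm *GreedyPDS* for finding such a set, and stated that its approximation ratio is $\ln(n\tau)$ on graphs with $n$ nodes and lifetime $\tau$. We give a short, self-contained proof of this ratio for all $n\tau\ge 3$, with no rounding and no additive term. The restriction is necessary, since $\ln(n\tau)<1$ otherwise. After the usual averaging step, one line of calculation settles every run with at least four greedy rounds, and shorter runs are settled directly.

**Keywords:** Permanent dominating set · Greedy algorithm · Approximation ratio · Temporal graph

## 1 Introduction

The links of a mobile network appear and disappear as its devices move. When these changes are known in advance, the network can be described as an *evolving graph* [4], which consists of one static graph for each timestep. A natural requirement in such a network is a fixed group of relays that can reach every other node in one hop at all times. Such a group is called a *permanent dominating set* [1].

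Mandal and Gupta [7] proposed a greedy algorithm, *GreedyPDS*, for finding a small permanent dominating set. Their main theorem [7, Theorem 3] states that it is a $\ln(n\tau)$-approximation algorithm. Their argument uses a lemma proved by contradiction, a second lemma proved by induction with three cases, and a harmonic summation. Its last step replaces $\sum_{i=1}^{n\tau}1/i$ by the smaller number $\ln(n\tau)$, so the calculation yields only the harmonic ratio. The argument also treats every selection as greedy, although the algorithm begins by taking all isolated nodes.

In this paper, we prove the ratio $\ln(n\tau)$ itself for every temporal graph with $n\tau\ge3$, which is the whole range in which it can hold. The proof includes the initial selection of isolated nodes and allows arbitrary tie-breaking. It uses no harmonic sums, charging scheme or rounding, and it relies on no result from [7] or from the set cover literature.

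Section 2 compares the proof with earlier analyses, and Sect. 3 fixes the notation. Section 4 gives the algorithm and the proof, and explains why small inputs need attention. Section 5 concludes.

## 2 Related Works

After its initial step, *GreedyPDS* is the greedy set cover algorithm applied to node instances. In this section, $m$ is the number of elements to be covered and $k$ is the size of an optimal cover.

One approach to analysing this algorithm goes through harmonic numbers, as in the works of Johnson [5], Lovász [6] and Chvátal [2]. The calculation in [7] is of this kind. Dijkstra et al. [3] have recently given a short proof in this style of the ratio $1+\ln(\Delta+1)$ for static graphs of maximum degree $\Delta$. Such bounds can exceed $\ln m$. By a finer analysis, Slavík [8] showed that the worst-case ratio is $\ln m-\ln\ln m+\Theta(1)$. His bound is stronger than $\ln m$ for large $m$, and we claim no improvement on it.

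Another approach, the simplest we know, observes that each round multiplies the number of uncovered elements by at most $1-1/k$. This gives a cover of size at most $\lceil k\ln m\rceil$ for $m\ge2$; see, for example, Young [9, Sect. 3]. The ceiling cannot be dropped in general (Sect. 4.1). A folklore refinement works in two phases. It applies the geometric estimate until about $k$ elements remain and then allows one round for each of them. The resulting bound $k+k\ln(m/k)$ is at most $k\ln m$ only when $k\ge3$. To obtain the theorem in this way, one must add a separate halving argument for $k=2$ and an examination of small graphs.

Our proof is closest to this second approach. From it we take the factor $1-1/k$ and the idea of stopping the estimate before the algorithm ends. What we add is inequality (2) below, which replaces both the two-phase count and the halving argument, and the observation on small graphs in Lemma 1.

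## 3 System Model and Assumptions

A temporal graph $G$ with lifetime $\tau$ is a sequence $G_1,\dots,G_\tau$ of simple undirected graphs on a common set $V$ of $n$ nodes. The copy $u^t$ of a node $u$ in $G_t$ is an *instance* of $u$, so $G$ has $n\tau$ instances. For $u\in V$ and $S\subseteq V$, let

$$N_u=\{v^t : 1\le t\le\tau,\ v=u \text{ or } uv \text{ is an edge of } G_t\},\qquad N_S=\bigcup_{u\in S}N_u .$$

We say that $S$ *covers* the instances in $N_S$. It is a permanent dominating set if it covers all instances. We write $OPT$ for a permanent dominating set of minimum size.

Following [7], a node is *isolated* if it has no neighbour in at least one $G_t$, and $I$ denotes the set of isolated nodes. Each such node has an instance that no other node covers. Hence $I\subseteq OPT$.

## 4 Approximating Permanent Dominating Set for Temporal Graphs

**Definition 1.** *The **dominance** of a node $u$ with respect to a set $D\subseteq V$ is $|N_u\setminus N_D|$.*

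Algorithm 1 states the selection rule of [7]. We omit the colours and interval lists used there, whose purpose is to keep track of the dominance values and the stopping condition.

**Algorithm 1.** GreedyPDS($G$)

```
1: D := I
2: while some instance is not covered by D do
3:     add to D a node of maximum dominance (ties broken arbitrarily)
4: end while
5: return D
```

A *round* is one execution of Line 3. An uncovered instance $u^t$ gives $u$ positive dominance, so every round adds a new node and covers a new instance. The algorithm therefore stops and returns a permanent dominating set. The analysis of its ratio uses one observation on small graphs.

**Lemma 1.** *If GreedyPDS makes three rounds, then $n\tau\ge5$.*

*Proof.* Suppose that $n\tau\le4$. Three rounds require $n\ge3$, so $\tau=1$ and $G$ is a static graph on at most four nodes, in which $I$ covers only itself. The first round leaves at least two nodes uncovered, so it covers at most two. By the greedy rule, no node has two neighbours. The nodes outside $I$ thus form at most two disjoint edges. Each edge takes one round, so there is no third round, a contradiction. □

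**Theorem 1.** *Let $G$ be a temporal graph with $n\tau\ge3$. The set $D$ returned by GreedyPDS satisfies $|D|\le\ln(n\tau)\,|OPT|$.*

*Proof.* Let $l$ be the number of rounds and let $k=|OPT\setminus I|$. Then $|D|=|I|+l$ and $|OPT|=|I|+k$. Since $\ln(n\tau)>1$, it suffices to prove that $l\le k\ln(n\tau)$. If $k=0$, there is no round. If $k=1$, one node covers everything that $I$ leaves, so $l\le1$. We may therefore assume that $k\ge2$.

- **Case 1: $l\le3$.** If $l\le2$, then $l\le k$. If $l=3$, then Lemma 1 gives $k\ln(n\tau)\ge2\ln5>3$.

- **Case 2: $l\ge4$.** Let $r_i$ be the number of instances uncovered after $i$ rounds. The $k$ nodes of $OPT\setminus I$ cover all of these, so one of them has dominance at least $r_i/k$. Hence

  $$r_{i+1}\le\Big(1-\frac1k\Big)r_i\qquad(0\le i<l). \tag{1}$$

  We have $r_0\le n\tau$, and $r_{l-2}\ge2$ because each of the last two rounds covers a new instance. Applying (1), and then $x\le e^{x-1}$ to each bracket, we get

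  $$8\le4r_{l-2}\le n\tau\Big(1-\frac1k\Big)^{l-4}\Big(2-\frac2k\Big)^{2}\le n\tau\,e^{-(l-4)/k}\,e^{2-4/k}=e^2\,n\tau\,e^{-l/k}. \tag{2}$$

  Since $e^2<8$, it follows that $e^{l/k}<n\tau$, that is, $l<k\ln(n\tau)$. □

### 4.1 Remarks on Small Inputs

The assumption $n\tau\ge3$ is not written in [7], but it is necessary. If $n\tau\le2$, then $\ln(n\tau)<1$, and no algorithm has a ratio below 1. On these inputs $G$ is a single node or a static graph on two nodes, and *GreedyPDS* is optimal.

Some use of the graph structure, such as Lemma 1, is also necessary, because the corresponding statement for general set cover is false. Consider the sets $\{1,2\}$, $\{3,4\}$ and $\{2,3\}$. The optimum is 2, but the greedy algorithm may take $\{2,3\}$ first and then needs both other sets, and $3>2\ln4$. Thus no set cover bound that depends only on the number of elements and the optimum gives Theorem 1 in its full range.

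## 5 Conclusion

We have proved that *GreedyPDS* has approximation ratio at most $\ln(n\tau)$ whenever $n\tau\ge3$, and observed that it is optimal on the remaining inputs. The proof stops the standard geometric estimate two rounds before the end, where the inequality $e^2<8$ removes the usual rounding loss from every run of four or more rounds.
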